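# Nonparametric autoregression with arbitrarily many lags under weak dependence

Claude

*Autonomous unpublished manuscript*

We study the estimation of the one-step autoregression function of a bounded stationary process from $n$ observations. The function is based on $d$ lags and lies in a fixed ball of Barron's class, and we ask for rates which hold uniformly in $d$. Under a covariance-based condition of weak dependence with exponential decay, the minimax squared error, maximized over $d$, lies between $\exp(-c_1\sqrt{\ln n})$ and $\exp(-c_2\sqrt{\ln n})$. Uniformly consistent estimation is thus possible, but at no polynomial rate. Under the corresponding coupling condition, the minimax rate is $\min\{\sqrt{d/n},\,n^{-1/3}\}$ up to logarithmic factors for $\ln n\le d\le n$, and the upper bound holds for every $d$. The same gap separates geometric strong mixing from geometric absolute regularity.

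*Keywords:* Barron's classes; coupling; curse of dimensionality; minimax rates; neural networks; nonparametric autoregression; weak dependence

## 1. Introduction

Two notions of weak dependence are widely used for time series which need not be mixing. Doukhan and Louhichi (1999) bound covariances between functions of the past and of the future. Dedecker and Prieur (2004) ask that the future can be coupled with a copy which is independent of the past. Bernstein-type inequalities are available in both settings; see Kallabis and Neumann (2006), Doukhan and Neumann (2007) and Merlevède *et al.* (2011). One might therefore expect the choice between the two notions to matter little in statistics when the coefficients decay exponentially.

Kallabis and Neumann (2006) used their inequality to estimate an autoregression function of $d$ lags in the class of Barron (1993). For each fixed $d$ they obtained the rate $\sqrt{\ln(n)/n}$. This removes the dimension from the exponent but not from the constant. Already for independent data, the bound of Barron (1994) is of order $\sqrt{d\ln(n)/n}$, and Klusowski and Barron (2017) showed for related classes that the factor $\sqrt d$ is needed. The bounds for dependent data of Modha and Masry (1998) and Alquier and Wintenberger (2012) also deteriorate with the number of lags. The minimax results for deep networks of Kurisu *et al.* (2022) and Kengne and Wade (2024) keep this number fixed. In a time series, however, $d$ is chosen by the statistician and has no natural bound. Can the curse of dimensionality be avoided uniformly in $d$?

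We answer this question for bounded processes, one-step prediction and exponentially decaying coefficients. Barron's condition alone does not permit uniformly consistent estimation. Together with weak dependence it does, but the rate depends on the notion of dependence:

- Under the covariance condition, the optimal uniform rate is $\exp(-c\sqrt{\ln n})$, up to the value of $c$ (Theorem 2.1).
- Under the coupling condition, it is $n^{-1/3}$, up to logarithmic factors. The minimax risk grows like $\sqrt{d/n}$ from $d=\ln n$ to $d=n^{1/3}$ and then stops growing (Theorem 4.1).

It is classical that strong mixing does not imply absolute regularity; see Bradley (2007). We are not aware of an earlier estimation problem in which, with exponential decay in both cases, one condition gives a polynomial minimax rate and the other does not.

The closest work on long memories is that of Sharan *et al.* (2018) and Han *et al.* (2024). The former show that using only $\ell$ lags costs $O(I/\ell)$, where $I$ is the mutual information between past and future. The latter combine such bounds with sequential prediction to obtain optimal rates for hidden Markov and renewal models. We use both ideas, but they do not suffice here. The best predictor with $\ell$ lags need not inherit Barron's condition, and the covariance condition gives no useful bound on $I$.

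Our starting point is that the remote past enters a sinusoid only through its phase. Under the coupling condition, one fixed past can serve for all blocks of the sample, provided that it is joined to each block by a short segment which is learned within that block. Under the covariance condition, a weaker form of this property follows from a decoupling inequality which needs only covariances of products (Lemma 3.2).

The result under the covariance condition is stated in Section 2 and proved in Section 3. Section 4 treats the coupling condition, and Section 5 contains the remaining proofs.

## 2. A uniform rate under the covariance condition

We observe $X_1,\dots,X_n$ from a strictly stationary process $(X_t)_{t\in\mathbb Z}$ with $|X_t|\le1$. Put $\mathcal F_0=\sigma(X_s:s\le0)$ and $W_t=(X_{t-1},\dots,X_{t-d})$. The autoregression function is defined by $f(W_t)=\mathrm E(X_t\mid W_t)$. The loss of an estimator $\hat f$ is
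$$\|\hat f-f\|^2=\int(\hat f-f)^2\,\mathrm d\mu,$$
where $\mu$ is the law of $W_0$. Lipschitz constants refer to the $l_1$ norm. We fix $K\ge1$, $\beta>0$ and $L>0$, and impose two conditions.

**(A1)** For all $1\le t_1<\dots<t_v$, all Lipschitz functions $h:\mathbb R^v\to\mathbb R$ and all $G\in L^2(\mathcal F_0)$,
$$|\mathrm{cov}(G,h(X_{t_1},\dots,X_{t_v}))|\le Kv\,\|G\|_2\,\mathrm{Lip}(h)\,\mathrm e^{-\beta t_1}.$$

**(A2)** A version of $f$ has the form $f(x)=\int\mathrm e^{\mathrm i\omega^{\mathrm T}x}F(\mathrm d\omega)$, where $\int(1+\|\omega\|_\infty)\,|F|(\mathrm d\omega)\le L$.

These correspond to (4.1) and (4.4)–(4.6) in Kallabis and Neumann (2006). Let
$$R_n(d)=\inf_{\hat f}\ \sup\ \mathrm E\|\hat f-f\|^2,$$
where the supremum is over all processes as above which satisfy (A1) and (A2).

**Theorem 2.1.** *There is an $n_0=n_0(K,\beta,L)$ such that the following statements hold for $n\ge n_0$.*

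(i) *For every $d\ge1$,*
$$R_n(d)\le\exp\left(-\tfrac1{50}\sqrt{\beta\ln n}\right).$$
*The bound is achieved by an estimator which does not use $K$, $\beta$ or $L$.*

(ii) *For $n/\ln n\le d\le n/4$,*
$$R_n(d)\ge\exp\left(-5\sqrt{\beta\ln n}\right).$$
*This remains true if the supremum is restricted to processes whose maximal correlation coefficients satisfy $\rho(t)\le\mathrm e^{-\beta t}$ for all $t\ge1$.*

***Remark 1.*** (i) In part (i), $d$ may be arbitrarily large compared with $n$. No decay of the frequencies $\omega_k$ in the lag $k$ is assumed.

(ii) The uniformity is due to (A1). Without it, Lemma 3.4 below gives the lower bound $c\sqrt{d/n}$ for $\ln n\le d\le n$: take $\ell=d$, $q=5$, $s=\lceil\sqrt{n/d}\,\rceil$ and a small constant $\theta$. For $d=n$ this bound does not tend to zero.

(iii) Kallabis and Neumann (2006) also allow unbounded observations and longer horizons, which we do not treat. Our estimators work with very large finite dictionaries and are not computationally efficient.

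## 3. Proof of Theorem 2.1

From now on, $n$ is sufficiently large. The threshold, the constants $c,C>0$ and all $o(1)$ terms are controlled by $K$, $\beta$ and $L$ alone.

Taking real parts in (A2), we can write
$$f(x)=L\int\cos(\omega^{\mathrm T}x+\vartheta)\,\nu(\mathrm d\omega,\mathrm d\vartheta),\qquad\int\|\omega\|_\infty\,\mathrm d\nu\le1,\tag{3.1}$$
where $\nu$ is a probability measure. Any missing mass is placed at $(0,\pi/2)$. In particular, $\mathrm{Lip}(f)\le L$. We set $\omega_k=0$ for $k>d$.

### 3.1. The upper bound

We first discretize the observations. Let $M=n^2$ and $\mathbb A=[-1,1]\cap M^{-1}\mathbb Z$. Let $(U_t)$ be independent uniform variables on $[0,1)$, independent of the process, and define
$$[x]_u=\lfloor Mx+u\rfloor/M,\qquad Z_t=[X_t]_{U_t}\in\mathbb A,\qquad V_t=(Z_{t-1},\dots,Z_{t-d}).$$
The rounding is unbiased, its error is at most $1/M$, and $P([x]_{U_t}\ne[x']_{U_t})\le M|x-x'|$.

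Put $\mathcal G_0=\sigma(X_s,U_s:s\le0)$. Let $G$ be $\mathcal G_0$-measurable and let $H$ be a function of $Z_t,\dots,Z_{t+v-1}$, where $t\ge1$. Suppose that both are complex-valued and bounded by 1. Integrating out the $U_s$ turns $H$ into a $2M$-Lipschitz function of $X_t,\dots,X_{t+v-1}$. Applying (A1) to real and imaginary parts gives
$$|\mathrm E[GH]-\mathrm EG\,\mathrm EH|\le8KMv\,\mathrm e^{-\beta t}.\tag{3.2}$$

For $k\le d$ and $h:\mathbb A^k\to\mathbb R$, define $\bar h(x)=\mathrm Eh([x_1]_{U_1},\dots,[x_k]_{U_k})$. Write $h_t=h(Z_{t-1},\dots,Z_{t-k})$ and $f_t=f(W_t)$. Given $W_t$ and $(U_s)_{s<t}$, the variable $Z_t-f_t$ has mean zero. Together with Jensen's inequality, this yields
$$\|\bar h-f\|^2\le\mathrm E(h_t-f_t)^2=\mathrm E[(f_t-h_t)(Z_t-h_t)]=\mathrm E(Z_t-h_t)^2-\mathrm E(Z_t-f_t)^2.\tag{3.3}$$
Our estimators are computed from the $Z_t$. Averaging them over the $U_t$ removes the randomization without increasing the risk.

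All sinusoids of rounded observations used below are $2\pi M$-periodic in each real parameter. *Restricting the parameters to the grid* means letting each of them run through the multiples of $n^{-3}$ in $[0,2\pi M]$. Each parameter then contributes at most $C\ln n$ to the logarithm of the size of the family. In all our applications the restriction changes the value of a sinusoid by at most $1/n$.

The first lemma is a form of defensive forecasting, an idea due to Vovk *et al.* (2005).

**Lemma 3.1.** *Let $\Phi$ be a finite set of tests. In round $i=1,\dots,T$, every $\phi\in\Phi$ announces $\phi_i\in[-1,1]$, a forecast $p_i\in[-1,1]$ is made, and then $y_i\in[-1,1]$ is revealed. There is a forecasting rule such that, for all sequences and all $\phi\in\Phi$,*
$$\max\left\{\frac1T\sum_{i=1}^T\phi_i(y_i-p_i),\ -\frac1T\sum_{i=1}^Tp_i(y_i-p_i)\right\}\le4\sqrt{\frac{\ln(|\Phi|+1)}T}.$$

***Proof.*** We may assume that $H=\ln(|\Phi|+1)\le T$. With $\lambda=\sqrt{H/(4T)}$, define the weights
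$$w_i(\phi)=\exp\Big(\lambda\sum_{k<i}\phi_k(y_k-p_k)\Big),\qquad w_i^0=\exp\Big(-\lambda\sum_{k<i}p_k(y_k-p_k)\Big).$$
Let $p_i$ be the point of $[-1,1]$ nearest to $m_i=\sum_\phi w_i(\phi)\phi_i/w_i^0$. Then $(m_i-p_i)(y_i-p_i)\le0$. Since $\mathrm e^x\le1+x+x^2$ for $|x|\le1$, the total weight grows by a factor of at most $1+4\lambda^2$ per round. Every final weight is therefore at most $\mathrm e^{2H}$, which is the assertion. □

The next lemma decouples the supremum of a random trigonometric polynomial. Its essential feature is that the covariance bound $\alpha$ is not multiplied by the size of a net for the variable $z$.

**Lemma 3.2.** *Let $A$ and $Y$ be random vectors in $\mathbb C^\ell$ with entries of modulus at most 1. Let $p,Q,r$ be positive integers, let $\zeta_1,\dots,\zeta_\ell\in\{-Q,\dots,Q\}^r$, and put*
$$G(A,Y)=\sup_{z\in\mathbb R^r}\Big|\frac1\ell\sum_{t=1}^\ell A_tY_t\,\mathrm e^{\mathrm i\zeta_t^{\mathrm T}z}\Big|.$$
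*For $\tau=(t_1,\dots,t_p)$, write $A_\tau=A_{t_1}\cdots A_{t_p}$, and define $Y_\tau$ likewise. Suppose that, for all $\tau,\tau'\in\{1,\dots,\ell\}^p$,*
$$\left|\mathrm E[A_\tau\overline{A_{\tau'}}\,Y_\tau\overline{Y_{\tau'}}]-\mathrm E[A_\tau\overline{A_{\tau'}}]\,\mathrm E[Y_\tau\overline{Y_{\tau'}}]\right|\le\alpha.$$
*If $A^*$ is a copy of $A$ which is independent of $Y$, then*
$$(\mathrm EG(A,Y))^{2p}\le2\alpha+2(2pQ+1)^{r/(2p)}\,\mathrm EG(A^*,Y).$$

***Proof.*** Put $\zeta_\tau=\zeta_{t_1}+\dots+\zeta_{t_p}$ and $D=(2pQ+1)^r$. For each of the $D$ points $\xi\in\{-pQ,\dots,pQ\}^r$, let
$$S_\xi=\ell^{-p}\sum_{\tau:\,\zeta_\tau=\xi}A_\tau Y_\tau,\qquad m_\xi=\ell^{-p}\#\{\tau:\zeta_\tau=\xi\}.$$
The $S_\xi$ are the Fourier coefficients of the $p$th power of the polynomial. Define
$$\Psi(A,Y)=\sum_\xi\frac{|S_\xi|^2}{m_\xi+1/D}.$$
The denominators add up to 2. By the Cauchy–Schwarz inequality, $G^{2p}\le(\sum_\xi|S_\xi|)^2\le2\Psi$.

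Next, $\Psi$ is a linear combination of the products $A_\tau\overline{A_{\tau'}}\,Y_\tau\overline{Y_{\tau'}}$. Its coefficients are non-negative, with sum $\sum_\xi m_\xi^2/(m_\xi+1/D)\le1$. Hence $\Psi\le1$ and
$$\mathrm E\Psi(A,Y)\le\alpha+\mathrm E\Psi(A^*,Y).$$
Finally, Parseval's identity gives $\Psi\le D\sum_\xi|S_\xi|^2\le DG^{2p}$, so that $\Psi\le\Psi^{1/(2p)}\le D^{1/(2p)}G$. These bounds and Jensen's inequality prove the lemma. □

***Proof of Theorem 2.1(i).*** Let $\ell=\lfloor n^{1/4}\rfloor$ and $N=\ell^2$. We use only the blocks
$$B_j=(Z_{(j-1)N+1},\dots,Z_{(j-1)N+\ell}),\qquad j=1,\dots,N.$$
Apply (3.2) to the indicator of each possible value of a block. This shows that the joint law of the blocks is within total variation distance
$$8KM\ell N|\mathbb A|^\ell\mathrm e^{-\beta(N-\ell)}\le1/n$$
of the product of their laws. Our estimators take values in $[-1,1]$, so we may treat the blocks as independent at a cost of $4/n$ in the risk.

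*The case $d<\ell$.* We apply Lemma 3.1 with $T=N$. The outcome in round $j$ is the last entry of $B_j$. The tests are the sinusoids of the $d$ preceding entries, with parameters on the grid, so that $\ln|\Phi|\le C\ell\ln n$. The $j$th forecast is a function $h^j$ of these $d$ entries, and $h^j$ is determined by $B_1,\dots,B_{j-1}$. Put $\hat f=N^{-1}\sum_j\overline{h^j}$.

Take expectations in Lemma 3.1 and integrate with respect to $\nu$. Since $h^j$ is independent of $B_j$ and $|f(V_t)-f(W_t)|\le L/n$, (3.3) gives
$$\mathrm E\|\hat f-f\|^2\le C\sqrt{\ell\ln(n)/N}=n^{-1/8+o(1)}.$$

*The case $d\ge\ell$.* We now forecast all $T=N\ell$ entries of the blocks, in their natural order. Let $R=\lceil(\ln n)^2\rceil$. Before the entry $B_{j,t}$ is revealed, a test announces
$$\cos\Big(\psi_j+a_t+\zeta_t^{\mathrm T}z_j+\sum_{k=1}^{t-1}\omega_kB_{j,t-k}\Big).$$
The parameters $a,\omega\in\mathbb R^\ell$ and $\zeta_1,\dots,\zeta_\ell\in\{-n,\dots,n\}^R$ are common to all blocks. The parameters $\psi_j\in\mathbb R$ and $z_j\in\mathbb R^R$ may vary with $j$. With the real parameters on the grid, $\ln|\Phi|\le CNR\ln n$.

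The forecast $p_{j,t}$ equals $h^{j,t}(B_{j,t-1},\dots,B_{j,1})$, where $h^{j,t}$ is determined by the earlier blocks. We define
$$\hat f=\frac1{N\ell}\sum_{j=1}^N\sum_{t=1}^\ell\overline{h^{j,t}}.\tag{3.4}$$
Lemma 3.1 holds for all tests simultaneously, so we may optimize over $\psi_j$ and $z_j$ separately in each block. With $\gamma=C\sqrt{(\ln n)^3/\ell}=n^{-1/8+o(1)}$, we obtain, for all $a$, $\omega$ and $\zeta$,
$$\frac1N\sum_{j=1}^N\sup_z\Big|\frac1\ell\sum_{t=1}^\ell(B_{j,t}-p_{j,t})\exp\Big(\mathrm i\Big\{a_t+\zeta_t^{\mathrm T}z+\sum_{k<t}\omega_kB_{j,t-k}\Big\}\Big)\Big|\le\gamma.\tag{3.5}$$

Let $J$ be uniform on $\{1,\dots,N\}$ and put $h=(h^{J,t})_{t\le\ell}$. For the rest of the proof, $(X_t,Z_t)$ denotes a copy of the process which is independent of $h$, and
$$e_t=Z_t-h^{J,t}(Z_{t-1},\dots,Z_1).$$
The pairs $(h,B_J)$ and $(h,(Z_1,\dots,Z_\ell))$ have the same law. By (3.3) and the second bound in Lemma 3.1,
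$$\mathrm E\|\hat f-f\|^2\le\gamma+\frac1\ell\sum_{t=1}^\ell\mathrm E[e_tf(W_t)].\tag{3.6}$$

To bound the last term, set
$$\delta=\exp\left(-\tfrac1{40}\sqrt{\beta\ln n}\right),\quad r=\Big\lceil\frac{3\ln n}\beta\Big\rceil,\quad Q=\Big\lceil\frac r{\delta^2}\Big\rceil,\quad p=\Big\lceil\frac{48\ln(1/\delta)}\beta\Big\rceil.$$
Then $r\le R$ and $Q\le n$. Fix $(\omega,\vartheta)$ with $\|\omega\|_\infty\le1/\delta$. We split $\omega^{\mathrm T}W_t$ into the contributions of the times $s\le-r$, $-r<s\le0$ and $s\ge1$. For the first and the last part, define
$$A_t=\exp\Big(\mathrm i\vartheta+\mathrm i\sum_{k\ge t+r}\omega_kX_{t-k}\Big),\qquad Y_t=\frac{e_t}2\exp\Big(\mathrm i\sum_{k<t}\omega_kZ_{t-k}\Big).$$
For $0\le k<r$, let $\zeta_{t,k}$ be an integer nearest to $r\omega_{t+k}/\delta$. At the point $z=(\delta X_{-k}/r)_{0\le k<r}$, the number $\zeta_t^{\mathrm T}z$ is within $\delta/2$ of the middle part. Rounding the observations changes the last part by at most $\ell/(\delta M)\le\delta/2$. Therefore,
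$$\frac1\ell\sum_{t=1}^\ell e_t\cos(\omega^{\mathrm T}W_t+\vartheta)\le2G(A,Y)+2\delta.\tag{3.7}$$

Conditionally on $h$, (3.2) shows that Lemma 3.2 applies with $\alpha=8KM\ell\mathrm e^{-\beta r}\le8Kn^{-3/4}$. Moreover, (3.5) holds for every fixed vector of phases, which gives $\mathrm EG(A^*,Y)\le\gamma$. Since $\ln(2pQ+1)=(2+o(1))\ln(1/\delta)$, we have $(2pQ+1)^{r/(2p)}=n^{1/16+o(1)}$. Averaging over $h$, we conclude that $(\mathrm EG(A,Y))^{2p}\le n^{-1/16+o(1)}$. This means that
$$\mathrm EG(A,Y)\le\exp\left(-(1+o(1))\frac{\beta\ln n}{1536\ln(1/\delta)}\right)\le\delta,$$
because $\beta\ln n=1600(\ln(1/\delta))^2$.

The left-hand side of (3.7) thus has expectation at most $4\delta$. For the remaining frequencies it is at most 2, and these have $\nu$-measure at most $\delta$. By (3.1) and (3.6), the risk is at most $6L\delta+\gamma+4/n$, which proves the assertion. □

### 3.2. The lower bound

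The following construction is also used in Section 5. Let $q$ be an odd prime, $\ell\ge2$, $s\ge1$ and $0<\theta\le1$. Write $\chi(u)=\mathrm e^{2\pi\mathrm iu/q}$ for $u\in\mathbb F_q$.

The parameter is $\kappa=(\kappa_1,\dots,\kappa_s)$, where $\kappa_i\in\mathbb F_q^\ell$ and $\kappa_{i,\ell}=1$. Under the *prior*, all other entries are independent and uniform. We put $\kappa_{i,k}=0$ for $k\notin\{1,\dots,\ell\}$.

Let the digits $b_t$ be independent and uniform on $\{0,\dots,q-1\}$. Given the digits, let $\varepsilon_t$ be independent signs with means $g_t$, where
$$g_t=\frac\theta s\sum_{i=1}^s\mathrm{Re}\,\chi\Big(\sum_{k=1}^\ell\kappa_{i,k}b_{t-k}\Big),\qquad\text{and put}\qquad X_t=\frac{\varepsilon_t}2+\frac{b_t-(q-1)/2}{2q}.\tag{3.8}$$
Then $|X_t|\le1$, and $X_t$ determines $(\varepsilon_t,b_t)$. For $d\ge\ell$ we have $f(W_t)=g_t/2$. Since $\chi(kb_t)$ is a constant multiple of $\mathrm e^{4\pi\mathrm ikX_t}$, condition (A2) holds whenever $7\theta q\le L$.

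We next describe the dependence between $\mathcal F_0$ and $(X_t)_{t>r}$. For $r\ge\ell$ they are independent. For $0\le r<\ell$, put
$$\Xi^-=(b_u)_{-\ell<u\le0},\qquad\Xi^+=(\varepsilon_t,b_t)_{r<t\le r+\ell}.$$
Then $\mathcal F_0$, $\Xi^-$, $\Xi^+$, $(X_t)_{t>r}$ form a Markov chain, so it suffices to consider $\Xi^-$ and $\Xi^+$.

A *configuration* $\Gamma$ consists of a non-empty set $I\subseteq\{r+1,\dots,r+\ell\}$ and labels $(i_t,\sigma_t)\in\{1,\dots,s\}\times\{-1,1\}$ for $t\in I$. We write $|\Gamma|=|I|$ and
$$\lambda_\Gamma(u)=\sum_{t\in I}\sigma_t\kappa_{i_t,t-u}\in\mathbb F_q.$$
We say that $\Gamma$ *survives* if $\lambda_\Gamma(u)=0$ for $1\le u\le r$.

Expand $\prod_{t=r+1}^{r+\ell}(1+\varepsilon_tg_t)$ and average over $b_1,\dots,b_r$. This gives the density of $(\Xi^-,\Xi^+)$ with respect to the uniform law:
$$D_r=1+\sum_{\Gamma\text{ survives}}\Big(\frac\theta{2s}\Big)^{|\Gamma|}\,\chi\Big(\sum_{u\le0}\lambda_\Gamma(u)b_u\Big)\cdot\Big[\chi\Big(\sum_{u>r}\lambda_\Gamma(u)b_u\Big)\prod_{t\in I}\varepsilon_t\Big].\tag{3.9}$$
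Since $\lambda_\Gamma(\min I-\ell)=\pm1$, survival forces $\min I\le\ell$. In each term, both the character of $\Xi^-$ and that of $\Xi^+$ are therefore non-trivial. In particular, $\Xi^-$ and $\Xi^+$ are uniformly distributed for every $\kappa$.

**Lemma 3.3.** *Under the prior, a given configuration survives with probability at most $q^{-r}$. Two distinct configurations with the same set $I$ satisfy $\lambda_\Gamma=\lambda_{\Gamma'}$ with probability at most $q^{1-\ell}$.*

***Proof.*** Reveal the columns $(\kappa_{i,k})_{i\le s}$ in the order $k=\ell-1,\dots,1$.

For the first assertion we may assume that $t=\min I\le\ell$. For $1\le u\le r$, the value $\lambda_\Gamma(u)$ is the uniform variable $\sigma_t\kappa_{i_t,t-u}$ plus terms already known. Each of the $r$ equations thus has conditional probability $1/q$.

For the second assertion, let $t$ be the first time at which the labels differ. For $1\le k<\ell$, the difference $\lambda_\Gamma(t-k)-\lambda_{\Gamma'}(t-k)$ equals $\sigma_t\kappa_{i_t,k}-\sigma_t'\kappa_{i_t',k}$ plus terms already known. This leading term is uniform because $q$ is odd. □

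As in Klusowski and Barron (2017), the statistical step rests on orthogonal sinusoids and Fano's inequality. Some extra care is needed because the argument of $\hat f$ may itself contain information about $\kappa$.

**Lemma 3.4.** *Let $\ell\le d\le n$ and $\Pi=q^{\ell-1}$. Suppose that*
$$\Pi\ge s^2,\qquad4\left(2n\theta^2/s^2+\ln2\right)\le\ln(\Pi/(2s)),\tag{3.10}$$
*and that either $d=\ell$ or $\ell\theta^2/s\le2^{-36}$. Let $\mathcal K$ be a set of parameters with prior probability at least $1-2^{-18}$. Then every estimator has risk at least $\theta^2/(512s)$ for some $\kappa\in\mathcal K$.*

***Proof.*** Put $w=\theta^2/s$. Let $P$ be the joint law of $\kappa$, the sample, and a window $W'$ which, given $\kappa$, has law $\mu$ and is independent of the sample. Let $b'$ and $\varepsilon'$ be the $\ell$ most recent digits and signs of $W'$. Let $O$ consist of the sample and the rest of $W'$. Define $P_0$ by replacing $\varepsilon'$ with independent fair signs.

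The $\Pi$ functions $\mathrm{Re}\,\chi(k^{\mathrm T}b')$ with $k_\ell=1$ are orthogonal and have squared norm $1/2$. Hence $\mathrm Eg_t^2\le w$. A sign with mean $g$ has Kullback–Leibler divergence at most $g^2$ from a fair sign. Conditioning on all digits, we obtain two consequences.

First, the total variation distance between $P$ and $P_0$ is at most $\sqrt{\ell w}$, by Pinsker's inequality. If $d=\ell$ it is zero, since $W'$ is then uniform. In both cases it is at most $2^{-18}$.

Second, the mutual information between $\kappa$ and $O$ is at most $2nw$. The $\kappa_i$ are independent and play symmetric roles, so the mutual information between each $\kappa_i$ and $O$ is at most $2nw/s$.

Under $P_0$, the vector $b'$ is uniform and independent of $(\kappa,O,\varepsilon')$. For fixed $(O,\varepsilon')$, regard $\hat f$ as a function of $b'$. Let $\Lambda$ be the set of the $2s$ indices $k$ at which its coefficients in the above orthogonal system are largest. The coefficient of $f$ is at least $\theta/(2s)$ at each $\kappa_i$ and is zero elsewhere.

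Let $m$ be the number of distinct $\kappa_i$ outside $\Lambda$. Either all their estimated coefficients are at most $\theta/(4s)$, or at least $s\ge m$ zero coefficients are estimated by more than $\theta/(4s)$. By Bessel's inequality, the squared error is at least $m\theta^2/(32s^2)$. Fano's inequality for lists gives
$$P_0(\kappa_i\in\Lambda)\le\frac{2nw/s+\ln2}{\ln(\Pi/(2s))}\le\frac14.$$
The expected number of repetitions among the $\kappa_i$ is at most $s^2/(2\Pi)\le s/4$. Thus $\mathrm E_0m\ge s/2$, and every estimator satisfies
$$\mathrm E_0(\hat f-f)^2\ge w/64.\tag{3.11}$$

It remains to pass from $P_0$ to $P$. Unless $b'_1=\dots=b'_{\ell-1}=0$, the $s$ summands of $f$ are independent and centred given $b'$. Therefore,
$$\mathrm E_0f^4\le\frac{\theta^4}{16s^4}\Big(3s^2+\frac{s^4}\Pi\Big)\le\frac{w^2}4.$$
Let a superscript $\circ$ denote truncation to $[-8\sqrt w,8\sqrt w]$. Then $\mathrm E_0(f-f^\circ)^2\le w/256$. Applying (3.11) to $\hat f^\circ$ and using the triangle inequality, we get $\mathrm E_0(\hat f^\circ-f^\circ)^2\ge w/256$. The integrand is bounded both by $256w$ and by $(\hat f-f)^2$. Hence
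$$\mathrm E\big[\mathbf 1_{\mathcal K}(\kappa)(\hat f-f)^2\big]\ge\frac w{256}-256w\cdot2^{-17}=\frac w{512}.\qquad\square$$

***Proof of Theorem 2.1(ii).*** Take $s=1$ and $\ell=d$. Choose a prime $q$ between $\exp(2\sqrt{\beta\ln n})$ and twice this number, and put $\theta=\min\{1,L/7\}/q$. Then (A2) holds. So does (3.10), because $n\theta^2=o(n/\ln n)$.

For each $r$ there are at most $(4\ell)^k\le n^k$ configurations of size at most $k$. Let $\mathcal K$ be the event that $\kappa_{1,1}\ne0$ and that, for every $1\le r<\ell$, every surviving configuration satisfies $n^{|\Gamma|}>q^{r/2}$. By Lemma 3.3, the prior probability of $\mathcal K$ is at least $1-1/q-\sum_{r\ge1}q^{-r/2}$, which tends to 1. On $\mathcal K$, for $0\le r<\ell$, every surviving configuration has
$$|\Gamma|\ge\max\Big\{1,\frac{r\ln q}{2\ln n}\Big\}\ge\frac{(r+1)\ln q}{4\ln n}.$$

Set $\sigma_t=0$ for $t\notin I$. The value $\lambda_\Gamma(t-\ell)$ equals $\sigma_t$ plus a combination of earlier signs. Distinct surviving configurations therefore have distinct characters of $\Xi^-$ in (3.9). Similarly, $\lambda_\Gamma(t-1)$ equals $\kappa_{1,1}\sigma_t$ plus a combination of later signs. The character of $\Xi^+$ thus determines $I$ and all signs except possibly $\sigma_{r+1}$, so it is shared by at most two configurations.

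The Cauchy–Schwarz and Bessel inequalities now give
$$\rho(r+1)\le\sqrt2\max_{\Gamma\text{ survives}}(\theta/2)^{|\Gamma|}\le\exp\Big(-\frac{(r+1)(\ln q)^2}{4\ln n}\Big)\le\mathrm e^{-\beta(r+1)}.$$
This implies (A1), since $|h-h(0)|\le v\,\mathrm{Lip}(h)$ on $[-1,1]^v$. Lemma 3.4 yields the lower bound $\theta^2/512\ge c\exp(-4\sqrt{\beta\ln n})$, and the assertion follows. □

## 4. Autoregression under a coupling condition

We keep the setting of Section 2 and replace (A1) by the coupling form of the $\tau$-dependence of Dedecker and Prieur (2004).

**(A1′)** For all $1\le t_1<\dots<t_v$ there is, on an extension of the probability space, a copy $(X^*_{t_1},\dots,X^*_{t_v})$ of $(X_{t_1},\dots,X_{t_v})$ which is independent of $\mathcal F_0$ and satisfies
$$\sum_{i=1}^v\mathrm E|X_{t_i}-X^*_{t_i}|\le Kv\,\mathrm e^{-\beta t_1}.$$

***Remark 2.*** (i) By Berbee's lemma (see Bradley 2007), the copy can be chosen to differ from the original with probability at most the coefficient of absolute regularity at distance $t_1$. Geometric absolute regularity therefore implies (A1′). The condition also holds for causal functions of independent innovations if resampling the innovations up to time 0 changes $X_t$ by at most $K\mathrm e^{-\beta t}$ in $L^1$. This covers bounded contractive autoregressions with discrete innovations.

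(ii) Condition (A1′) implies (A1) with constants $\sqrt{2K}$ and $\beta/2$. Indeed, $\mathrm E(h\mid\mathcal F_0)-\mathrm Eh$ is bounded by $Kv\,\mathrm{Lip}(h)\mathrm e^{-\beta t_1}$ in $L^1$ and by $2v\,\mathrm{Lip}(h)$ in $L^\infty$.

Let $R_n'(d)$ be the minimax risk under (A1′) and (A2).

**Theorem 4.1.** *There are constants $c,C>0$ and $n_0$, depending only on $K$, $\beta$ and $L$, such that, for $n\ge n_0$,*
$$R_n'(d)\le C(\ln n)^3\min\left\{\sqrt{d/n},\,n^{-1/3}\right\}\qquad\text{for all }d\ge1,$$
*and*
$$R_n'(d)\ge c\,\min\left\{\sqrt{d/n},\,n^{-1/3}\right\}\qquad\text{for }\ln n\le d\le n.$$
*The lower bound remains true for processes whose coefficient of absolute regularity at distance $t$ is at most $\mathrm e^{-\beta t}/2$ for all $t\ge1$.*

In contrast to Theorem 2.1, the estimators here use $K$, $\beta$ and $L$. The two theorems have the following consequence for the classical mixing conditions.

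**Corollary 4.1.** *Consider stationary processes with $|X_t|\le1$ which satisfy* (A2) *and have mixing coefficients at most $K\mathrm e^{-\beta t}$. For large $n$, the supremum over $d$ of the minimax risk lies*

(i) *between $\exp(-5\sqrt{\beta\ln n})$ and $\exp(-\sqrt{\beta\ln n}/71)$ for the coefficients of strong mixing or of maximal correlation;*

(ii) *between $cn^{-1/3}$ and $Cn^{-1/3}(\ln n)^3$ for the coefficients of absolute regularity.*

The saturation at $n^{-1/3}$ comes from an oracle inequality in which the competing predictor may be selected with knowledge of the remote past. It does not require (A2). We use the rounded variables $Z_t$ of Section 3.1, and in all upper bounds below we put $r=\lceil\beta^{-1}\ln(Kn^5)\rceil$.

**Lemma 4.1.** *Suppose that* (A1′) *holds and that $r\le\ell\le\min\{d,n/2\}$. Let $\mathcal H$ be a finite set of sequences $\varphi=(\varphi_1,\dots,\varphi_\ell)$ with $\varphi_t:\mathbb A^{t+r-1}\to[-1,1]$. There is an estimator $\hat f$ with the following property. Let $g:[-1,1]^d\to[-1,1]$, and suppose that some $\mathcal H$-valued measurable function $\tilde\varphi$ of $(X_s)_{s\le-r}$ satisfies*
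$$|\tilde\varphi_t(Z_{t-1},\dots,Z_{1-r})-g(W_t)|\le\eta,\qquad t=1,\dots,\ell.$$
*Then*
$$\mathrm E\|\hat f-f\|^2\le\|g-f\|^2+4\eta+C\left(\frac{\ln|\mathcal H|}n+\frac{(\ln n)^2}\ell\right).$$

On a block of length $\ell$, a sum of $s$ sinusoids is described by $O(s\ell)$ frequencies and phases, whatever the value of $d$. Up to logarithms, the lemma then gives the bound $1/s+s\ell/n+1/\ell$, which is smallest for $s=\ell=n^{1/3}$.

## 5. Proofs of the results under the coupling condition

Take the $U_t$ independent of both $X$ and $X^*$, and round $X_t$ and $X_t^*$ with the same $U_t$. By (A1′), for $v\le n$ the block $B=(Z_{r+1},\dots,Z_{r+v})$ has a copy $B^*$ which is independent of $\mathcal G_0$ and satisfies
$$P(B\ne B^*)\le KMv\,\mathrm e^{-\beta r}\le n^{-2}.\tag{5.1}$$
Blocks of the sample separated by at least $r$ omitted observations are thus within total variation distance $1/n$ of independent blocks. Since our estimators are bounded, we treat such blocks as independent, at a cost of $C/n$ in the risk.

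***Proof of Lemma 4.1.*** We use the following standard result (Cesa-Bianchi and Lugosi 2006, Section 3.3). If outcomes and predictions lie in $[-1,1]$, then the cumulative squared error of the exponentially weighted average of $m$ experts exceeds that of the best expert by at most $8\ln m$, for every sequence of outcomes.

Take $N=\lfloor n/(2\ell)\rfloor$ separated blocks $B_1,\dots,B_N$ of length $\ell$, and forecast their entries in order. An expert is a tuple $(\varphi,z_1,\dots,z_N)\in\mathcal H\times(\mathbb A^r)^N$. It predicts $B_{j,t}$ by $\varphi_t(B_{j,t-1},\dots,B_{j,1},z_j)$. Put
$$S(\varphi,B)=\min_{z\in\mathbb A^r}\sum_{t=1}^\ell\big(B_t-\varphi_t(B_{t-1},\dots,B_1,z)\big)^2,$$
where $B_t$ denotes the $t$th entry of a generic block $B$. The forecasts $p_{j,t}$ satisfy
$$\mathrm E\sum_{j,t}(B_{j,t}-p_{j,t})^2\le N\min_{\varphi\in\mathcal H}\mathrm ES(\varphi,B)+8\ln|\mathcal H|+8Nr\ln|\mathbb A|,\tag{5.2}$$
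with $B=(Z_1,\dots,Z_\ell)$.

By (5.1) and stationarity, $B$ agrees with probability at least $1-n^{-2}$ with a copy $B^*$ which is independent of $\tilde\varphi$. Hence
$$\min_\varphi\mathrm ES(\varphi,B)\le\mathrm ES(\tilde\varphi,B^*)\le\mathrm ES(\tilde\varphi,B)+4\ell n^{-2}.$$
In $S(\tilde\varphi,B)$ we may insert the true segment $z=(Z_0,\dots,Z_{1-r})$. This gives
$$\mathrm ES(\tilde\varphi,B)\le\ell\left(\mathrm E(Z_1-g(W_1))^2+4\eta\right)=\ell\left(\mathrm E(Z_1-f(W_1))^2+\|g-f\|^2+4\eta\right).$$
Define $\hat f$ from the forecasts as in (3.4). Dividing (5.2) by $N\ell\ge n/4$ and using (3.3) completes the proof. □

For small $d$ we use least squares. Two further lemmas show that the overlap of the windows is then harmless. The first uses the entropy argument of Sharan *et al.* (2018, Proposition 1).

**Lemma 5.1.** *Suppose that* (A1′) *holds, and let $m_j=\mathrm E(Z_0\mid Z_{-1},\dots,Z_{-j})$. For $1\le d\le n$ and $J\ge d$,*
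$$\mathrm E(m_J-m_d)^2\le C(\ln n)^2/d.$$

***Proof.*** Let $\eta_j$ be the conditional entropy of $Z_0$ given $Z_{-1},\dots,Z_{-j}$, which is non-increasing in $j$. The mutual information $\mathcal I$ between $(Z_1,\dots,Z_d)$ and $(Z_{1-J},\dots,Z_0)$ satisfies
$$\mathcal I=\sum_{t=1}^d(\eta_{t-1}-\eta_{t-1+J})\ge d(\eta_d-\eta_J).$$
The first $\min\{r,d\}$ variables contribute at most $r\ln|\mathbb A|$ to $\mathcal I$. By (5.1) and Fano's inequality, the mutual information between the remaining variables and the past is at most $\ln2+n^{-2}d\ln|\mathbb A|$. Thus $\mathcal I\le C(\ln n)^2$. Finally, Pinsker's inequality gives $\mathrm E(m_J-m_d)^2\le2(\eta_d-\eta_J)$. □

The second lemma is of a known type; compare Srebro *et al.* (2010). We include a short proof by the sampling argument of Schapire *et al.* (1998).

**Lemma 5.2.** *Let $\mathcal D$ be a finite class of at least two functions from a finite set to $[-1,1]$, and put $H=\ln|\mathcal D|$. Let $P_N$ be the empirical measure of $N\le n$ independent observations from a law $P$. With probability at least $1-n^{-2}$,*
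$$Pu^2\le C\left(P_Nu^2+H(\ln n)^2/N\right)\qquad\text{for all }u\in\mathrm{conv}\,\mathcal D.$$

***Proof.*** Let $a$ run through the numbers $2^{-i}$ with $1\le i\le\log_2n$, and put $m=\lceil2a^{-2}\ln(2n)\rceil$. For a fixed set $E$ we have $\mathrm E\,\mathrm e^{-NP_N(E)}\le\mathrm e^{-NP(E)/2}$. Hence
$$P(E)\le2P_N(E)+2y/N$$
with probability at least $1-\mathrm e^{-y}$. Take $y=mH+3\ln n$. With probability at least $1-n^{-2}$, the inequality then holds for all $a$ and all sets $E=\{|u'|>2a\}$, where $u'$ is an average of $m$ elements of $\mathcal D$.

Given $u\in\mathrm{conv}\,\mathcal D$, form $u'$ by drawing $m$ elements independently according to the weights of $u$. By Hoeffding's inequality, at each point $|u'-u|>a$ has probability at most $1/n$. Averaging over $u'$ gives
$$P(|u|>3a)\le2P_N(|u|>a)+\frac3n+\frac{CH\ln n}{a^2N}.$$
Multiply by $a^2$ and sum over $a$. The assertion follows from the pointwise bounds $\sum_aa^2\mathbf 1\{|u|>a\}\le\frac43u^2$ and $u^2\le36\sum_aa^2\mathbf 1\{|u|>3a\}+36n^{-2}$. □

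***Proof of Theorem 4.1.*** *The upper bound for $d\ge n^{1/3}$.* Let $s=\ell=\lfloor n^{1/3}\rfloor$. As in Barron (1993), draw $(\omega_i,\vartheta_i)$, $i\le s$, independently from $\nu$ and put
$$g(x)=\frac Ls\sum_{i=1}^s\cos(\omega_i^{\mathrm T}x+\vartheta_i).$$
Then $\mathrm E\|g-f\|^2\le L^2/s$ and $\mathrm E\,\mathrm{Lip}(g)\le L$. We fix a realization with $\|g-f\|^2\le3L^2/s$ and $\mathrm{Lip}(g)\le3L$. For $t\le\ell$, the value $g(W_t)$ is within $C/n$ of
$$\frac Ls\sum_{i=1}^s\cos\Big(a_{i,t}+\sum_{k=1}^{t+r-1}\omega_{i,k}Z_{t-k}\Big),\qquad a_{i,t}=\vartheta_i+\sum_{k\ge t+r}\omega_{i,k}X_{t-k}.$$
The phases $a_{i,t}$ depend only on the observations up to time $-r$.

Let $\mathcal H$ consist of all sequences of this form, with the $a_{i,t}$ and $\omega_{i,k}$ on the grid and the values truncated to $[-1,1]$. There are at most $3s\ell$ parameters, so $\ln|\mathcal H|\le Cs\ell\ln n$. Apply Lemma 4.1 to the truncation of $g$, with $\eta=C/n$. This gives the risk bound $Cn^{-1/3}(\ln n)^2$.

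*The upper bound for $d<n^{1/3}$.* Let $k=d+r$. Take $N=\lfloor n/(2k)\rfloor$ separated blocks, each distributed as $(Z_{1-d},\dots,Z_k)$. Each block supplies $k$ pairs $(V_t,Z_t)$. We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm over all $Nk\ge n/4$ pairs.

Let $\mathcal D$ consist of the sinusoids on $\mathbb A^d$ with parameters on the grid, together with their negatives. Then $H=\ln|\mathcal D|\le Cd\ln n$. By (3.1), some $g_0\in L\,\mathrm{conv}\,\mathcal D$ satisfies $|g_0(V_t)-f(W_t)|\le2L/n$. Let $\hat g$ be a least-squares estimator over $L\,\mathrm{conv}\,\mathcal D$, and put $\xi_t=Z_t-g_0(V_t)$. Then
$$\|\hat g-g_0\|_n^2\le2\langle\xi,\hat g-g_0\rangle_n\le4L\max_{\phi\in\mathcal D}\langle\xi,\phi\rangle_n.\tag{5.3}$$

The contribution of one block is $S_\phi=\sum_{t=1}^k\xi_t\phi(V_t)$. It satisfies $|S_\phi|\le3k$ and $|\mathrm ES_\phi|\le2Lk/n$. We claim that $\|S_\phi\|_2\le C\sqrt k\ln n$. For $d<r$ this follows from $|S_\phi|\le3k$. For $d\ge r$, put $Z_t'=\mathrm E(Z_t\mid Z_{1-d},\dots,Z_{t-1})$ and write
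$$\xi_t=(Z_t-Z_t')+\big(Z_t'-\mathrm E(Z_t\mid V_t)\big)+\big(\mathrm E(Z_t\mid V_t)-g_0(V_t)\big).$$
The first terms give martingale differences and contribute at most $\sqrt k$ to $\|S_\phi\|_2$. By Lemma 5.1, the second terms contribute at most $Ck\ln(n)/\sqrt d$. The third terms contribute at most $2Lk/n$. Since $k\le2d$, the claim follows.

Bernstein's inequality for the independent blocks, a union bound over $\mathcal D$ and (5.3) now give
$$\mathrm E\|\hat g-g_0\|_n^2\le C\left(\ln(n)\sqrt{H/n}+kH/n\right).$$
For each position $t\le k$, the $N$ windows at that position are independent. Apply Lemma 5.2 to $u=(\hat g-g_0)/(2L)$ at each position and average over $t$. The exceptional events have total probability at most $1/n$. By (3.3), the estimator $\hat f=\bar{\hat g}$ satisfies
$$\mathrm E\|\hat f-f\|^2\le C\Big((\ln n)^{3/2}\sqrt{\frac dn}+(\ln n)^3\,\frac{dk}n\Big)\le C(\ln n)^3\sqrt{\frac dn},$$
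because $k\sqrt{d/n}\le2$.

*The lower bound.* We use the processes (3.8) with
$$\ell=\min\{d,\lfloor n^{1/3}\rfloor\},\qquad s=\lceil\sqrt{n/\ell}\,\rceil\ge\ell.$$
Fix a prime $q\ge4\mathrm e^{2\beta}$ and a constant $0<\theta\le2^{-18}$ with $7\theta q\le L$ and $6\theta^2\mathrm e^{2\beta}\le2^{-18}$.

As in Section 3.2, $r$ now ranges over $0,\dots,\ell-1$. Two terms of (3.9) are orthogonal unless they have the same set $I$ and the same function $\lambda_\Gamma$. Separating equal from distinct configurations and using Lemma 3.3, we obtain, under the prior,
$$\mathrm E\|D_r-1\|_2^2\le q^{-r}\Big[\Big(1+\frac{\theta^2}{2s}\Big)^\ell-1\Big]+q^{1-\ell}\big[(1+\theta^2)^\ell-1\big]\le3\theta^2\Big(\frac2q\Big)^r.$$
Here the first bracket is at most $\theta^2$ because $s\ge\ell$, and the second is at most $2^\ell\theta^2$.

It follows that $\sum_r(q/4)^r\|D_r-1\|_2^2$ has mean at most $6\theta^2$. This sum is therefore at most $\mathrm e^{-2\beta}$ on a set $\mathcal K$ of prior probability at least $1-2^{-18}$. For $\kappa\in\mathcal K$, the coefficient of absolute regularity at distance $r+1$ is at most
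$$\tfrac12\|D_r-1\|_2\le\tfrac12\mathrm e^{-\beta(r+1)}.$$
By Berbee's lemma, (A1′) holds.

It remains to check (3.10). We have $\ell\ge\ln n$, $q\ge5$ and $s\le\sqrt n$. Hence $\Pi\ge s^2$ and $\ln(\Pi/(2s))\ge\ell$ for large $n$, while $2n\theta^2/s^2\le2\theta^2\ell$. Also, $\ell\theta^2/s\le2^{-36}$. Lemma 3.4 yields the lower bound $\theta^2/(512s)\ge c\sqrt{\ell/n}$, as required. □

***Proof of Corollary 4.1.*** The strong mixing coefficients satisfy $\alpha(t)\le\rho(t)$. For variables $G$ and $H$ depending on observations at distance $t$, we also have $|\mathrm{cov}(G,H)|\le C\alpha(t)^{1/2}\|G\|_2\|H\|_\infty$; see Bradley (2007). Either condition in (i) therefore implies (A1) with $\beta/2$ in place of $\beta$ and a different $K$, and (i) follows from Theorem 2.1. Assertion (ii) follows from Remark 2(i) and Theorem 4.1. □
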